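# Pricing American Options: A Short Proof of the Duality Relation

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the duality theorem of Haugh and Kogan for options with finitely many exercise dates and integrable discounted payoffs. The proof inserts the value of one exercise policy into the elementary dual upper bound. It uses only basic properties of conditional expectation, and Snell's characterization of the option price, on which the original proof relies, follows as a consequence. By changing one step, we also obtain the theorem for an arbitrary set of exercise dates, provided that the discounted payoff is nonnegative with an integrable essential supremum and each exercise policy uses finitely many dates. For such payoffs with right-continuous paths, under the usual conditions on the filtration, this gives the finite-horizon continuous-time duality formula without the Doob–Meyer decomposition.

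## 1. Introduction

The price of an American option is a supremum over exercise policies, so every policy gives a lower bound on it. Haugh and Kogan (2004) show that the price is also a minimum over supermartingales, each of which gives an upper bound. Rogers (2002) independently obtains a martingale version in continuous time, and Davis and Karatzas (1994) give an earlier form of the idea.

The proof of Haugh and Kogan is brief because it quotes two results. One is the optional sampling theorem. The other, which contains the difficulty, is that the discounted option price is a supermartingale (Snell 1952). Later accounts, such as Schoenmakers et al. (2013), start from the same fact and add the Doob decomposition. Several authors take other routes. Rogers (2010) constructs an optimal martingale backward in time, Chen and Goldberg (2026) construct one as an infinite series, and Pennanen and Perkkiö (2018) use convex duality in infinite-dimensional spaces. The simplest complete proof we know of is still that of Haugh and Kogan, preceded by a textbook proof of Snell's theorem.

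We show that this preliminary theorem does not need a proof of its own. It suffices to find a supermartingale that lies between the discounted payoff and the discounted price. The dual upper bound then shows, in one line, that this process is the discounted price and that it solves the dual problem. With finitely many dates, the value of a suitable exercise policy is such a process. The policy is the one behind the algorithm of Longstaff and Schwartz (2001), which Clément et al. (2002) derive from Snell's theorem; we use it in the opposite direction. The idea of feeding the value of a policy into the dual bound is due to Andersen and Broadie (2004). These ingredients are therefore known, and our contribution is an arrangement that removes several steps from an argument that was already short.

The saving is larger when there are infinitely many dates. For nonnegative payoffs with an integrable supremum, we obtain the required supermartingale by scaling down a dominating claim on the paths where it has room to spare. This takes the place of both the construction of the Snell envelope and the Doob–Meyer decomposition. We have not seen this argument elsewhere, and we describe its antecedents in §3.3.

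Section 2 fixes the notation. Section 3 proves the theorem, compares the proof with the standard one, and treats general exercise dates. Section 4 concludes. The proof of the Haugh–Kogan theorem is contained entirely in §3.1.

## 2. Problem Formulation

**Information Set.** We work on a probability space $(\Omega,\mathscr F,\mathcal Q)$ with a filtration $\{\mathscr F_t\}$, and write $\mathrm E_t$ for expectation conditional on $\mathscr F_t$. No Markov property or market completeness is needed. Relations between random variables hold almost surely, and suprema and infima of families of random variables are essential ones.

**Exercise Dates.** Until §3.3, the set of exercise dates is $\mathcal T=\{0,1,\dots,T\}$. Processes are indexed by $\mathcal T$. We write $\mathcal S_t$ for the set of stopping times $\tau\ge t$ with values in $\mathcal T$.

**Option Payoff.** Exercise at time $t$ pays $h_t$, and the riskless account is worth $B_t>0$, with $B_0=1$. Both processes are adapted. We assume that the discounted payoff $Z_t=h_t/B_t$ is integrable for each $t$.

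**Option Price.** The price $V_t$ of the unexercised option and its discounted value $Y_t$ are defined by
$$
Y_t=\frac{V_t}{B_t}=\sup_{\tau\in\mathcal S_t}\mathrm E_t[Z_\tau]. \tag{P}
$$
We assume nothing about $Y$ beyond this definition.

## 3. Theory

The argument has three steps.

*Step 1.* Show that every supermartingale gives an upper bound on $Y$.

*Step 2.* Find a supermartingale $W$ with $Z\le W\le Y$.

*Step 3.* Apply the bound of Step 1 to $W$.

### 3.1. The Dual Problem

For a supermartingale $\pi$, define the discounted dual function
$$
D_t(\pi)=\mathrm E_t\Big[\max_{s\ge t}\,(Z_s-\pi_s)\Big]+\pi_t. \tag{1}
$$
This is $F(t,\pi)/B_t$ in the notation of Haugh and Kogan. The dual problem is
$$
U_0=\inf_\pi D_0(\pi). \tag{D}
$$

**THEOREM 1 (DUALITY RELATION; HAUGH AND KOGAN 2004).** *Let $\mathcal T=\{0,\dots,T\}$, and let $Z$ be adapted and integrable. Then $Y$ is a supermartingale, and for every date $t$ and every supermartingale $\pi$,*
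$$
Y_t=D_t(Y)\le D_t(\pi).
$$
*In particular, $V_0=U_0$, and $\pi^*_t=V_t/B_t$ solves* (D).

**PROOF.** *Step 1.* For $\tau\in\mathcal S_t$ we have $\pi_\tau-\pi_t=\sum_{s=t}^{T-1}1_{\{\tau>s\}}(\pi_{s+1}-\pi_s)$. Each term has nonpositive conditional mean, because $\{\tau>s\}\in\mathscr F_s$. Hence $\mathrm E_t[Z_\tau]\le \mathrm E_t[Z_\tau-\pi_\tau]+\pi_t\le D_t(\pi)$, and so
$$
Y_t\le D_t(\pi). \tag{2}
$$

*Step 2.* Define $\tau_t\in\mathcal S_t$ by $\tau_T=T$ and, for $t<T$,
$$
\tau_t=\begin{cases}t&\text{if } Z_t\ge \mathrm E_t[Z_{\tau_{t+1}}],\\ \tau_{t+1}&\text{otherwise.}\end{cases}
$$
Put $W_t=\mathrm E_t[Z_{\tau_t}]$. Then $W_T=Z_T$. Since the choice between the two cases is $\mathscr F_t$-measurable,
$$
W_t=\max\big(Z_t,\mathrm E_t[Z_{\tau_{t+1}}]\big)=\max\big(Z_t,\mathrm E_t[W_{t+1}]\big),\qquad t<T. \tag{3}
$$
Thus $W$ is a supermartingale and $W\ge Z$.

*Step 3.* Using (P), (2), and $W\ge Z$, in that order,
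$$
W_t\le Y_t\le D_t(W)\le W_t. \tag{4}
$$
Therefore $Y=W$ and $D_t(Y)=Y_t$. Together with (2), this is the theorem. $\square$

The chain (4) also shows that $\tau_t$ is an optimal policy. Moreover, if $\pi$ is a supermartingale with $\pi\ge Z$, then $Y_t\le D_t(\pi)\le\pi_t$. We thus recover Snell's characterization of $Y$ as the least supermartingale above $Z$.

Nothing changes if prices and supermartingales are also defined between exercise dates. The value $D_0(\pi)$ depends only on $\pi_0,\dots,\pi_T$. At a time $u\in[0,T]$, the optimality of $\tau_{\lceil u\rceil}$ shows that the discounted price is $\mathrm E_u[Y_{\lceil u\rceil}]$, which is a supermartingale on $[0,T]$.

### 3.2. Comparison with the Standard Proof

Step 1 is the upper bound of Haugh and Kogan, with optional sampling written out. The difference lies in what follows it. Written in full, the standard proof defines $W$ by the recursion (3) and must then identify $W$ with the supremum in (P). The identification has three parts (see Lamberton and Lapeyre 1996, Chapter 2):

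(i) Show that no stopping time earns more than $W_t$.

(ii) Introduce the first date at which $W$ meets $Z$, and show that $W$ stopped at that date is a martingale.

(iii) Deduce that this stopping time earns exactly $W_t$.

Only then is the price process inserted into the dual function.

In §3.1, parts (ii) and (iii) disappear, because $W_t$ is the value of a policy by definition. Part (i) is absorbed into the evaluation of the dual function, which the theorem requires in any case. The only cost is that (3) becomes a one-line identity instead of a definition.

One can also prove (i)–(iii) together by backward induction (see Peskir and Shiryaev 2006, Chapter I). Compared with that version, we keep the calculation (3) and drop the inductive proof of optimality. In particular, Step 2 never uses the fact that $\tau_{t+1}$ is optimal.

### 3.3. General Exercise Dates

Only Step 2 makes essential use of the finiteness of $\mathcal T$. Now let $\mathcal T$ be any subset of $[0,\infty)$ that contains $0$. Let $\mathcal S_t$ consist of the stopping times $\tau\ge t$ that take finitely many values in $\mathcal T$, and read the maximum in (1) as an essential supremum. This supremum is at least $Z_t-\pi_t$, so $D_t(\pi)$ is well defined, though possibly $+\infty$. We use one standard fact: every family of random variables has an essential supremum, and it equals the supremum of a countable subfamily (Neveu 1975, Proposition VI-1-1).

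We build $W$ from claims whose value dominates the payoff. Such claims are implicit in Davis and Karatzas (1994) and are studied by Jamshidian (2007). Successive improvement of dual solutions appears in Jamshidian (2007), Chen and Glasserman (2007), and Chen and Goldberg (2026). Stopping when the payoff reaches a fraction $\lambda$ of the Snell envelope is a device of Maingueneau (1978); see also Kobylanski and Quenez (2012). We apply it to an arbitrary dominating claim, so that no envelope is needed beforehand. The proof of (6) below is the usual proof of Doob's maximal inequality.

**THEOREM 2 (DUALITY FOR GENERAL DATES).** *With the conventions above, suppose that $Z$ is adapted and nonnegative and that $Z^*=\sup_{t\in\mathcal T}Z_t$ is integrable. Then all the conclusions of Theorem 1 hold.*

**PROOF.** Step 1 is unchanged, with the sum taken along $t$ and the finitely many values of $\tau$. By (4), it suffices to find a supermartingale $W$ with $Z\le W\le Y$. Define
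$$
\mathcal C_t=\{\xi:\ 0\le\xi\le Z^*,\ \ \mathrm E_s[\xi]\ge Z_s\text{ for all dates }s\ge t\},\qquad W_t=\inf_{\xi\in\mathcal C_t}\mathrm E_t[\xi].
$$
Since $Z^*\in\mathcal C_t$, we have $Z_t\le W_t\le \mathrm E_t[Z^*]$. If $t\le u$, every $\xi\in\mathcal C_t$ lies in $\mathcal C_u$, so $\mathrm E_t[W_u]\le\mathrm E_t[\xi]$. Taking the infimum over $\xi$ shows that $W$ is a supermartingale.

It remains to show that $W_t\le Y_t$. Fix $\xi\in\mathcal C_t$ and $\lambda\in(0,1)$. For $s\ge t$, let $A_s=\{Z_s>\lambda \mathrm E_s[\xi]\}$, and define the event $A$ by $1_A=\sup_{s\ge t}1_{A_s}$. Scale the claim down outside $A$:
$$
\xi'=\begin{cases}\xi&\text{on }A,\\ \lambda\xi&\text{off }A.\end{cases} \tag{5}
$$
On $A_s$, which belongs to $\mathscr F_s$ and is contained in $A$, we have $\mathrm E_s[\xi']=\mathrm E_s[\xi]\ge Z_s$. Off $A_s$, we have $\mathrm E_s[\xi']\ge\lambda\mathrm E_s[\xi]\ge Z_s$. Hence $\xi'\in\mathcal C_t$.

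Next, take a nonempty finite set $J$ of dates $s\ge t$, and put $A_J=\bigcup_{s\in J}A_s$. Let $\tau\in\mathcal S_t$ be the first $s\in J$ for which $A_s$ occurs, or $\max J$ if there is none. For $s\in J$, the event $A_J\cap\{\tau=s\}$ belongs to $\mathscr F_s$ and is contained in $A_s$. Conditioning on $\mathscr F_s$ and summing over $s$ gives $\lambda\mathrm E_t[\xi1_{A_J}]\le\mathrm E_t[Z_\tau1_{A_J}]\le Y_t$. Because $A$ is the union of countably many of the $A_s$, monotone convergence yields
$$
\lambda\,\mathrm E_t[\xi1_A]\le Y_t. \tag{6}
$$
Since $\xi'=\lambda\xi+(1-\lambda)\xi1_A$, it follows that
$$
W_t\le\mathrm E_t[\xi']\le\lambda\,\mathrm E_t[\xi]+(1-\lambda)\frac{Y_t}{\lambda}. \tag{7}
$$
Taking the infimum over $\xi$ gives $W_t\le\lambda W_t+(1-\lambda)Y_t/\lambda$. As $W_t$ is finite, $W_t\le Y_t/\lambda$. Now let $\lambda\uparrow1$. $\square$

Repeating the operation (5) produces an optimal martingale.

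**PROPOSITION 1 (MARTINGALE FORM).** *Under the assumptions of Theorem 2,*
$$
V_0=\min_M\ \mathrm E_0\Big[\sup_{t\in\mathcal T}\,(Z_t-M_t)\Big], \tag{8}
$$
*where $M$ ranges over martingales with $M_0=0$. Suppose in addition that $\mathcal T=[0,T]$, that the filtration is complete and right-continuous, and that $Z$ has right-continuous paths. Then* (8) *holds with $V_0$ defined by all stopping times in $[0,T]$, with right-continuous $M$, and with the pathwise supremum.*

**PROOF.** See Appendix A. $\square$

The second assertion is the duality formula of Rogers (2002). Our argument does not identify the minimizer with the Doob–Meyer martingale of $Y$. Nor does it cover the general optional payoffs of class (D) treated by Pennanen and Perkkiö (2018).

## 4. Conclusions

The duality relation follows from the elementary upper bound as soon as one supermartingale is placed between the discounted payoff and the discounted price. In the setting of Haugh and Kogan, the value of a recursively defined exercise policy is such a process, and the whole proof reduces to (2), (3), and (4). For general dates and nonnegative payoffs with an integrable supremum, the rescaling (5) replaces the recursion. Neither argument assumes any result from the theory of optimal stopping.

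## Appendix A. Proof of Proposition 1

Take $t=0$ and $\xi_1=Z^*$. Obtain $\xi_{n+1}\in\mathcal C_0$ from $\xi_n$ by (5) with $\lambda=n/(n+1)$. By (7),
$$
(n+1)\,\mathrm E_0[\xi_{n+1}]\le n\,\mathrm E_0[\xi_n]+\Big(1+\frac1n\Big)V_0 .
$$
Summing these inequalities gives
$$
\mathrm E_0[\xi_n]\le V_0+\frac{\mathrm E_0[Z^*]+V_0\log n}{n}.
$$
The sequence $\xi_n$ decreases to a limit $\xi_\infty$. By dominated convergence, the martingale $N_t=\mathrm E_t[\xi_\infty]$ satisfies $N\ge Z$ and $N_0\le V_0$. For $M=N-N_0$ we therefore have $D_0(M)=D_0(N)\le N_0\le V_0$. Together with (2), this proves (8).

For the second assertion, any stopping time $\tau$ in $[0,T]$ is the decreasing limit of the stopping times $\min(2^{-n}\lceil 2^n\tau\rceil,T)$, each of which takes finitely many values. Right-continuity of $Z$ and dominated convergence show that admitting all stopping times leaves $V_0$ unchanged. When the filtration is complete and right-continuous, every martingale has a right-continuous version (Karatzas and Shreve 1991, Theorem 1.3.13). Finally, the pathwise supremum of a right-continuous process on $[0,T]$ equals its supremum over $T$ and the rational dates, and hence equals its essential supremum. $\square$
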